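# Sensor-driven path-following for unicycles in curved, non-uniform corridors using monotonic score functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes a path-following controller, due to Clark, Hariprasad and Poonawala, that steers a unicycle using one scalar score computed from a sensor measurement. Its existing guarantee is local, and concerns a straight path on which the score vanishes and along which the environment never changes. We treat curved corridors in which the score varies along the path and need not vanish on it. We assume that the score is uniformly monotonic under rotation and lateral displacement of the robot, has bounded slopes relative to its rotational slope, and steers inward at the boundary. Under two explicit bounds on the ratio of speed to steering gain, the closed loop has a unique limit path, which exponentially attracts every solution that stays within the allowed offsets and headings. All initial states outside an explicit boundary layer produce such solutions. The constant $1.469\ldots$ in the second bound cannot be increased. The distance from the limit path to the path of zero score is at most proportional to the gain ratio, and the two coincide exactly when the latter is straight.

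## I. Introduction

Path-following is a basic task for wheeled mobile robots. Classical controllers solve it with guarantees by feeding back the offset and heading relative to the path [1], [2]. These quantities are often unavailable in hallways or on trails, which motivates controllers that act directly on images [3]. Learned controllers can be verified [4], [5], but verification needs either the state or a model, possibly uncertain, of the measurements.

Guarantees exist for some particular sensing schemes. An optical-flow steering law converges locally to the center of a straight corridor [6]. Teach-and-repeat navigation has been analyzed on curved routes through a linear error model, with recorded velocities serving as feed-forward [7].

The closest work is that of Clark, Hariprasad and Poonawala [8]. They reduce the measurement to a score $F$, which sets the velocities through a top speed $\beta$ and a steering gain $\gamma$. Their main theorem assumes that the path is straight, that $F$ depends only on heading and offset, that it decreases in both, and that it vanishes on the path. It concludes local asymptotic stability for small $\beta/\gamma$. They leave curved paths open, and conjecture that a miscalibrated score leads the robot to a path on which the score is zero.

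Their experiments show why a broader result is needed. Openings and doors make the score vary along the hallway, and a learned score is not exactly centered. Once these effects or varying curvature are included, there is in general no equilibrium to analyze.

Our analysis uses three established ideas. The first is contraction transverse to the flow, which goes back to Borg and to Hartman and Olech (see [9]). The second is that contraction selects a unique bounded solution [10]. The third is to build an invariant set for a planar linear system from its most destabilizing trajectory [11], [12]. Lemmas 3 and 6 are instances of that method. Criteria that bound the stiffness of a time-varying oscillator, such as [13], do not apply here, because our assumptions give no such bound.

*Contributions:* The main contribution is Theorem 1, which extends the theorem of [8] to curved, non-uniform corridors without changing the controller. Under conditions (C1)–(C4) on the score and the gain bounds (5), it gives a unique limit path, an explicit safe set, an explicit exponential rate, and a bound on the distance to the zero-score path. Within this class of scores, the conjecture of [8] therefore holds up to an error $O(\beta/\gamma)$, and the limit path equals the zero-score path only when the latter is straight.

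Corollary 1 applies the result to the scores considered in [8], on paths of bounded curvature. Theorem 2 allows centered scores on straight paths to vary arbitrarily fast in time. Theorem 3 shows that the constant in both theorems is optimal. Proposition 2 shows that monotonicity in the offset, as assumed in [8], cannot replace lateral monotonicity in a curved, non-uniform corridor, however small $\beta/\gamma$ is.

## II. Path-Following Problem

Let $\mathcal P$ be a planar curve with arc length $s\in\mathbb R$ and continuously differentiable curvature $\rho(s)$, where $|\rho|\le\bar\rho$. Let $d$ and $\theta$ be the offset and heading of the robot relative to $\mathcal P$. A unicycle with forward velocity $v$ and angular velocity $\omega$ obeys [2]

$$
\dot s=\frac{v\cos\theta}{1-\rho d},\qquad \dot d=v\sin\theta,\qquad \dot\theta=\omega-\rho\dot s. \tag{1}
$$

We write $x=(\theta,d)$ and $\|x\|=|\theta|+|d|$. The allowed states form the box

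$$
X=[-\theta^*,\theta^*]\times[-d^*,d^*],\qquad \theta^*<\pi/2,\qquad \chi:=\bar\rho d^*<1 .
$$

The controller does not know $\rho$, so we do not ask that $d\to0$. We ask that the robot stay in $X$, keep advancing, and converge to a path that does not depend on its initial state.

## III. Sensor-driven Path-Following Control

### A. Kinematic Control Law

A sensor-based score function $\tilde F$ assigns a real number to each measurement. The controller of [8] is

$$
\omega=\gamma\tilde F,\qquad v=\beta e^{-\alpha\tilde F^2},\qquad \alpha\ge0,\quad\beta,\gamma>0. \tag{2}
$$

### B. State-Based Score Functions

Let $H(s,x)$ be the measurement obtained at the pose $(s,x)$. Unlike in [8], this sensor map may depend on $s$.

**Definition 1.** The *state-based score function* is $F=\tilde F\circ H$. We assume throughout that $F$ is bounded and continuously differentiable on a neighborhood of $\mathbb R\times X$.

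Subscripts denote partial derivatives. The derivative of the score under rotation in place is $F_\theta$. Its derivatives under forward and leftward translation of the robot, without rotation, are

$$
\begin{aligned}
F_\parallel&=\frac{\cos\theta}{1-\rho d}(F_s-\rho F_\theta)+F_d\sin\theta,\\
F_\perp&=-\frac{\sin\theta}{1-\rho d}(F_s-\rho F_\theta)+F_d\cos\theta .
\end{aligned}\tag{3}
$$

In particular, $F_d=F_\parallel\sin\theta+F_\perp\cos\theta$.

### C. Conditions on State-Based Score Functions

The conditions involve positive constants $a,c,m,L_1,L_2$ and the *band*

$$
B=\{(s,x)\in\mathbb R\times X:\ |F(s,x)|\le m\}.
$$

- **(C1)** $F_\theta\le-a$ on $\mathbb R\times X$.
- **(C2)** $1/L_1\le F_\perp/F_\theta\le1/L_2$ on $B$.
- **(C3)** $|F_\parallel|\le c\,|F_\theta|$ on $\mathbb R\times X$.
- **(C4)** For all $s$ and all $|d|\le d^*$, we have $F<-m$ at $x=(0,d^*)$ and $x=(\theta^*,d)$, and $F>m$ at $x=(0,-d^*)$ and $x=(-\theta^*,d)$.

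Conditions (C1)–(C3) compare changes of the score under small motions in the robot's own frame. In the setting of [8] we have $F_\perp=F_d\cos\theta$, so (C2) quantifies the assumption $F_d<0$. Condition (C4) replaces the assumption that the score vanishes on $\mathcal P$.

**Remark 1.** On a closed track, where $\rho$ and $F$ have a common period in $s$, only signs need checking. By compactness, suitable constants exist if $F_\theta<0$ everywhere, $F_\perp<0$ wherever $F=0$, and (C4) holds with $m=0$.

### D. Conditions on the Gains

The function $\Gamma(\psi)=4\sin^2\!\psi\;e^{2\psi\tan\psi}$ increases from $0$ to $\infty$ on $(0,\pi/2)$. Define $\psi_*$ and $\Lambda$ by

$$
\Gamma(\psi_*)=1,\qquad \Lambda=\frac1{4\sin^2\psi_*}. \tag{4}
$$

Numerically, $\psi_*\approx0.4251$ and $\Lambda\approx1.4696$. Put $\epsilon=\beta/\gamma$ and $\ell=\epsilon/a$. We require

$$
\epsilon c<m,\qquad \frac{\ell}{L_2}+\ell^2c^2<\Lambda. \tag{5}
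$$

Both inequalities hold when $\beta/\gamma$ is small. Neither involves $\alpha$ or $L_1$.

## IV. Closed-Loop Analysis

We first show that solutions enter the band and stay there. We then show that neighboring solutions in the band approach each other, and finally we locate their common limit.

### A. State-Space Model

Let $\sigma$ be the distance traveled by the robot, and let a prime denote $\mathrm d/\mathrm d\sigma$. The closed loop is

$$
s'=\frac{\cos\theta}{1-\rho d},\qquad d'=\sin\theta,\qquad\theta'=\kappa-\rho s',\qquad \kappa=\frac{Fe^{\alpha F^2}}{\epsilon}. \tag{6}
$$

Here $\kappa=\omega/v$ is the curvature of the robot's track. In $X$,

$$
1-\chi\le\frac{\mathrm d\sigma}{\mathrm ds}\le\frac{1+\chi}{\cos\theta^*}. \tag{7}
$$

Since $F$ is bounded, $\dot s$ lies between two positive constants. We may therefore write solutions as $x(s)$, and exponential decay in $s$, $\sigma$ and $t$ are equivalent. A solution is *complete* if it is defined and lies in $X$ for all $s\in\mathbb R$.

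The gradient of $\kappa$ is a positive multiple of that of $F$, and (C1) gives

$$
p:=-\kappa_\theta=\epsilon^{-1}(1+2\alpha F^2)e^{\alpha F^2}|F_\theta|\ge1/\ell. \tag{8}
$$

We write $u_+=\max\{u,0\}$.

### B. Invariance

For $\epsilon c<m$, define

$$
\sigma_1(s,x)=\ell\ln\frac{\max\{|F|,m\}-\epsilon c}{m-\epsilon c},\qquad
S=\Big\{(s,x)\in\mathbb R\times X:\ |d|+\sigma_1\le d^*,\ \ |\theta|+\frac{\bar\rho\,\sigma_1}{1-\chi}\le\theta^*\Big\}. \tag{9}
$$

The set $S$ contains $B$. As $\epsilon\to0$, it omits only a layer of width $O(\epsilon)$ along the boundary of $X$.

**Lemma 1.** *Assume (C1), (C3), (C4) and $\epsilon c<m$.*

1. *Along any solution in $X$, the functions $e^{\sigma/\ell}(|F|-\epsilon c)_+$ and $e^{\sigma/\ell}(|\kappa|-c)_+$ are nonincreasing.*
2. *The band $B$ is positively invariant.*
3. *A solution starting in $S$ stays in $X$, and is in $B$ after traveling the distance $\sigma_1$ given by its initial pose.*

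*Proof.* By (3) and (6),

$$
F'=F_\parallel+\kappa F_\theta=-|F_\theta|\,(\kappa+F_\parallel/F_\theta),\qquad \kappa'=-p\,(\kappa+F_\parallel/F_\theta).
$$

If $F>\epsilon c$, then $\kappa\ge F/\epsilon$, so $F'\le-(F-\epsilon c)/\ell$. If $\kappa>c$, then $\kappa'\le-(\kappa-c)/\ell$. Negative values are symmetric, which proves item 1.

By (C4), $|\theta|<\theta^*$ on $B$. At a point of $B$ with $d=d^*$ we have $F(s,\theta,d^*)\ge-m>F(s,0,d^*)$, so $\theta<0$ and $d'<0$. Likewise $d'>0$ where $d=-d^*$. Where $|F|=m$ we have $|F|'<0$. Every active constraint thus improves strictly, which proves item 2.

For item 3, it suffices by symmetry to consider an initial score $F<-m$. While the solution is in $X$ with $F<-m$, item 1 gives $\sigma<\sigma_1$. On this stretch $|d'|<1$ and, since $\kappa<0$, also $\theta'<\bar\rho/(1-\chi)$. By (9), the solution cannot exit through $|d|=d^*$ or $\theta=\theta^*$. It cannot reach $\theta=-\theta^*$, where $F>m$. It therefore enters $B$ within distance $\sigma_1$. ∎

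### C. Contraction

The next lemma describes the separation of neighboring solutions. It is the reason for stating (C2) in the robot's frame.

**Lemma 2.** *Assume (C1). Let $(\delta\theta,\delta d)$ solve the variational equation along a solution $x(s)$ in $X$, with $s$ as the independent variable. Put $n=\cos\theta\,\delta d$ and $w=\delta\theta-\kappa\sin\theta\,\delta d$. Then*

$$
n'=w,\qquad w'=-p\,(w+rn), \tag{10}
$$

*where $p$ is given by (8) and $r=F_\perp/F_\theta+\kappa^2/p$.*

*Proof.* Let $P$ and $\varphi$ be the robot's position and absolute heading. Let $T,N$ be its forward and leftward unit vectors, so that $T'=\kappa N$ and $N'=-\kappa T$. With $J=\mathrm d\sigma/\mathrm ds$, the motion is $\mathrm dP/\mathrm ds=JT$ and $\mathrm d\varphi/\mathrm ds=J\kappa$. Taking variations at fixed $s$ and dividing by $J$ gives

$$
(\delta P)'=\delta\varphi\,N+jT,\qquad(\delta\varphi)'=\delta\kappa+j\kappa,\qquad j=\delta J/J .
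$$

At fixed $s$ we have $\delta\varphi=\delta\theta$ and $\delta P=\xi T+nN$, where $\xi=\sin\theta\,\delta d$. Comparing components yields $\xi'=\kappa n+j$ and $n'=\delta\theta-\kappa\xi=w$.

Moreover, $\delta\kappa=\kappa_\parallel\xi+\kappa_\perp n+\kappa_\theta\,\delta\theta$ and $\kappa'=\kappa_\parallel+\kappa\kappa_\theta$. Hence

$$
w'=\delta\kappa+j\kappa-\kappa'\xi-\kappa\xi'=\kappa_\theta w+(\kappa_\perp-\kappa^2)n .
$$

Substituting $\kappa_\theta=-p$ and $\kappa_\perp=-pF_\perp/F_\theta$ gives (10). ∎

We have no upper bound on $p$, and no bound on how fast $p$ and $r$ vary. The following estimates need neither. For $R<\Lambda$, let

$$
\mu^*(R)=\min\left\{\frac1{L_1},\ \frac1{2\ell}\left(1-\sqrt{\frac{(4R-1)_+}{4\Lambda-1}}\right)\right\}>0. \tag{11}
$$

**Lemma 3.** *Let $(n,w)$ solve (10) on an interval starting at $\sigma=0$, with continuous coefficients $p\ge1/\ell$ and $r\ge0$.*

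1. *If $r\le\bar r$, then $e^{-\bar r\sigma}\max\{\bar r|n|,|w|\}$ is nonincreasing.*
2. *If $r\le\Lambda/\ell$, then $|n|\le D$ and $\ell|w|\le\Lambda D$, where $D=|n(0)|+\ell|w(0)|$.*
3. *If $1/L_1\le r\le R/\ell$ with $R<\Lambda$, and $0<\mu<\mu^*(R)$, then $|n|+|w|\le Ce^{-\mu\sigma}(|n(0)|+|w(0)|)$, where $C$ depends only on $\ell$ and $\mu$.*

*Proof.* Item 1 holds because $|n'|=|w|$, while $ww'\le0$ whenever $|w|\ge\bar r|n|$. For the other items, rescale $\sigma$ so that $\ell=1$.

*An extremal arc.* For $\psi\in(0,\pi/2)$, put $k=1/(4\sin^2\psi)$, $\nu=\frac12\cot\psi$, $U=4\psi\tan\psi$ and

$$
y(u)=\nu^{-1}e^{u/2}\sin\nu u,\qquad 0\le u\le U.
$$

Differentiation gives

$$
\begin{gathered}
y_{uu}=y_u-ky=k\nu^{-1}e^{u/2}\sin(2\psi-\nu u)\ge0,\\
(y,y_u)(0)=(0,1),\qquad (y,y_u)(U)=\Gamma(\psi)\,(1,k).
\end{gathered}\tag{12}
$$

*An invariant set.* Take $\psi=\psi_*$, so that $k=\Lambda$ and $y$ increases from $0$ to $1$. Define $\phi(n)=1+n$ on $[-1,0]$, and define $\phi$ on $[0,1]$ by $\phi(y(u))=y_u(u)$. By (12), $\phi$ is continuously differentiable and nondecreasing, $\phi(1)=\Lambda$, and

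$$
\phi\,\phi_n=\phi-\Lambda n_+\ge0\quad\text{on }[-1,1].
$$

Consider the centrally symmetric set

$$
\Omega=\{(n,w):\ |n|\le1,\ -\phi(n)\le w\le\phi(-n)\}.
$$

On the side $n=1$ we have $n'=w\le\phi(-1)=0$. On the side $w=-\phi(n)$,

$$
(w+\phi(n))'=p\,(\phi-rn)-(\phi-\Lambda n_+)\ge0,
$$

because $p\ge1$ and $\phi-rn\ge\phi-\Lambda n_+\ge0$. The other two sides follow by symmetry.

The sides meet transversally, so the vector field lies in the tangent cone of $\Omega$ at every boundary point. Nagumo's theorem [14] states that a closed set with this property is positively invariant when solutions are unique. Finally, $\Omega$ contains $\{|n|+|w|\le1\}$ and lies in $\{|n|\le1,\ |w|\le\Lambda\}$. Item 2 follows by linearity.

*Decay.* The function $\hat n=e^{\mu\sigma}n$ satisfies $\hat n''+\hat p(\hat n'+\hat r\hat n)=0$, where

$$
\hat p=p-2\mu\ge1-2\mu>0,\qquad 0\le\hat r=\frac{r-\mu+\mu^2/p}{1-2\mu/p}\le\frac{R-\mu+\mu^2}{1-2\mu}.
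$$

By (11),

$$
4(R-\mu+\mu^2)=4R-1+(1-2\mu)^2\le4\Lambda(1-2\mu)^2 .
$$

Thus $\hat r\le\Lambda(1-2\mu)$. Item 2, applied with $1/(1-2\mu)$ in place of $\ell$, bounds $\hat n$ and $\hat n'$. This proves item 3. ∎

We now pass from variations to pairs of solutions. From here on, $\mu^*$ without an argument means $\mu^*(\ell/L_2+\ell^2c^2)$.

**Lemma 4.** *Assume (C1)–(C4) and (5), and let $0<\mu<\mu^*$. There is a constant $C$ such that any two solutions lying in $B$ at $s=s_0$ satisfy*

$$
\|x_1(s)-x_2(s)\|\le Ce^{-(1-\chi)\mu(s-s_0)}\|x_1(s_0)-x_2(s_0)\|,\qquad s\ge s_0. \tag{13}
$$

*Proof.* On $B$ we have $|\kappa|\le\bar\kappa:=me^{\alpha m^2}/\epsilon$ and $\cos\theta\ge\cos\theta^*$. So the map $(\delta\theta,\delta d)\mapsto(n,w)$ and its inverse are uniformly bounded. Also, (C2) and (8) give

$$
1/L_1\le r\le1/L_2+\ell\kappa^2 .
$$

Choose $\hat c>c$ so that $R=\ell/L_2+\ell^2\hat c^2$ satisfies $R<\Lambda$ and $\mu<\mu^*(R)$. By Lemma 1, every solution starting in $B$ has $|\kappa|\le\hat c$ after a fixed distance. Apply item 1 of Lemma 3 up to that distance, with $\bar r=1/L_2+\ell\bar\kappa^2$, and item 3 afterwards. Together with (7), this bounds the derivative of the map $x(s_0)\mapsto x(s)$ by a constant times $e^{-(1-\chi)\mu(s-s_0)}$, uniformly on $B$.

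It remains to join the initial states within $B$. By (C1) and (C4), each level set of $F(s_0,\cdot)$ with value in $[-m,m]$ is the graph of a $C^1$ function $\theta(d)$ on $[-d^*,d^*]$. Its slope has magnitude $|F_d/F_\theta|\le c+1/L_2$.

Follow the level set through $x_1(s_0)$ to the offset of $x_2(s_0)$, and then change only $\theta$. By (C1), this curve stays in $B$. Its length is at most $(1+2c+2/L_2)\|x_1(s_0)-x_2(s_0)\|$. Integrating the derivative bound along it gives (13). ∎

### D. The Zero-Score Path

The poses of zero score form a surface, so they do not by themselves define a path. By (C1) and (C4), this surface is the graph of a $C^1$ heading $\theta=\vartheta(s,d)$. A curve has zero score at each of its tangent poses exactly when it solves

$$
\frac{\mathrm dd}{\mathrm ds}=f(s,d):=(1-\rho d)\tan\vartheta(s,d). \tag{14}
$$

Let $\Phi(s,u,d)$ be the value at $s\ge u$ of the solution of (14) that equals $d$ at $u$.

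**Lemma 5.** *Assume (C1), (C2) and (C4). Then $[-d^*,d^*]$ is positively invariant for (14), and on it*

$$
0<\Phi_d(s,u,d)\le\frac{\cos\vartheta(u,d)}{\cos\theta^*}\,e^{-(1-\chi)(s-u)/L_1}. \tag{15}
$$

*Exactly one solution $d_z$ of (14) lies in $[-d^*,d^*]$ for all $s\in\mathbb R$.*

*Proof.* Condition (C4) gives $\vartheta(s,d^*)<0<\vartheta(s,-d^*)$, which implies invariance. Along a solution of (14),

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}\ln(\Phi_d\cos\vartheta)&=f_d-(\vartheta_s+f\vartheta_d)\tan\vartheta\\
&=(1-\rho d)\vartheta_d-(\rho+\vartheta_s)\tan\vartheta
=-\frac{1-\rho d}{\cos\vartheta}\,\frac{F_\perp}{F_\theta}.
\end{aligned}
$$

The last step uses (3), $\vartheta_s=-F_s/F_\theta$ and $\vartheta_d=-F_d/F_\theta$. The result is at most $-(1-\chi)/L_1$, which gives (15).

By (15), the functions $\Phi(\cdot,-j,0)$, $j\in\mathbb N$, form a Cauchy sequence uniformly on bounded intervals. Their limit solves (14) on $\mathbb R$. Letting $u\to-\infty$ in (15) shows that it is unique. ∎

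We call $d_z$ the *zero-score path*. If the score vanishes at $x=0$ for all $s$, this path is $\mathcal P$ itself.

### E. Main Result

**Theorem 1.** *Let $F$ satisfy (C1)–(C4), and let $\alpha\ge0$ and $\beta,\gamma>0$ satisfy (5). Then the closed loop (6) has the following properties.*

1. *There is exactly one complete solution $x_\infty=(\theta_\infty,d_\infty)$, the limit path. It lies in the interior of $B$, and along it $|F|\le\epsilon c$ and $|\kappa|\le c$. Any common period of $\rho$ and $F$ in $s$ is a period of $x_\infty$.*
2. *Every solution starting in the set $S$ of (9) stays in $X$ for all later times, with $\dot s$ bounded below by a positive constant.*
3. *For each $\mu\in(0,\mu^*)$ there is a constant $C$ such that every solution that stays in $X$ for $s\ge s_0$ satisfies*
$$
\|x(s)-x_\infty(s)\|\le Ce^{-(1-\chi)\mu(s-s_0)}.
$$
*For solutions starting in $B$, the right side may be multiplied by $\|x(s_0)-x_\infty(s_0)\|$. In particular, $x_\infty$ is exponentially stable.*
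4. *For all $s$,*
$$
|d_\infty(s)-d_z(s)|\le\frac{1+\chi}{(1-\chi)\cos^2\theta^*}\,L_1c\,\ell . \tag{16}
$$
5. *The limit path equals the zero-score path if and only if the latter is a straight line in the plane.*

*Proof.* For each $j\in\mathbb N$, start a solution in $B$ at $s=-j$. By Lemmas 1 and 4, these solutions converge uniformly on bounded intervals to a complete solution $x_\infty$.

Since $F$ and $\kappa$ are bounded, item 1 of Lemma 1 shows that every complete solution has $|F|\le\epsilon c<m$ and $|\kappa|\le c$. It thus lies in $B$, and letting $s_0\to-\infty$ in (13) gives uniqueness. A shift by a period preserves complete solutions, so it fixes $x_\infty$. Also $|d_\infty|<d^*$, since a solution in $B$ that touches a wall was outside $X$ just before. This proves item 1.

Item 2 follows from Lemma 1 and (7). By item 1 of Lemma 1, any solution that stays in $X$ is in $B$ after distance $\sup\sigma_1<\infty$. Item 3 then follows from Lemma 4.

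For item 4, we use Alekseev's nonlinear variation-of-constants argument. Differentiating $u\mapsto\Phi(s,u,d_\infty(u))$ and using $\Phi_u=-\Phi_df$ gives

$$
d_\infty(s)-\Phi(s,u_0,d_\infty(u_0))=\int_{u_0}^s\Phi_d(s,u,d_\infty)\,(1-\rho d_\infty)\,\frac{\sin(\theta_\infty-\vartheta)}{\cos\theta_\infty\cos\vartheta}\,\mathrm du ,
$$

where $\vartheta=\vartheta(u,d_\infty(u))$. By (C1), $|\theta_\infty-\vartheta|\le|F|/a\le c\ell$. By (15), the integrand has magnitude at most

$$
\frac{(1+\chi)\,c\ell}{\cos^2\theta^*}\,e^{-(1-\chi)(s-u)/L_1}.
$$

As $u_0\to-\infty$, the left side tends to $d_\infty(s)-d_z(s)$, again by (15). This gives (16).

Suppose that $d_\infty\equiv d_z$. The two curves then have the same headings, so $F=0$ and $\kappa=0$ along the limit path, which is therefore straight. Conversely, a straight zero-score path has curvature $0=\kappa$ at each of its poses. It is then a complete solution, and equals $x_\infty$ by uniqueness. ∎

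## V. Special Cases and Counterexamples

This section specializes the analysis to simpler environments, and then tests the hypotheses of Theorem 1.

### A. Uniform Environments

Suppose that $F$ does not depend on $s$, as in [8]. Then (3) becomes

$$
\frac{F_\perp}{F_\theta}=\frac{F_d}{F_\theta}\cos\theta+\frac{\rho\sin\theta}{1-\rho d},\qquad
\frac{F_\parallel}{F_\theta}=\frac{F_d}{F_\theta}\sin\theta-\frac{\rho\cos\theta}{1-\rho d}. \tag{17}
$$

For example, take $F=-(\theta+d/3)$, $d^*=1$, $\theta^*=0.7$ and $\bar\rho=0.1$. The conditions hold with $a=1$, $c=0.3$, $m=0.33$, $L_1=5.5$ and $L_2=2.8$. Theorem 1 then applies to every such path whenever $\beta/\gamma<1.1$.

**Corollary 1.** *Let $F=F(\theta,d)$ satisfy the conditions of [8]: $F(0)=0$, and $F_\theta<0$ and $F_d<0$ on $X$. Suppose that $F(\theta^*,d)<0<F(-\theta^*,d)$ for $|d|\le d^*$, which can be arranged by decreasing $d^*$. For all sufficiently small $\epsilon$, the following holds on every path with $|\rho|\le\bar\rho<1/d^*$. All solutions starting outside a boundary layer of width $O(\epsilon)$ stay in $X$ and converge exponentially to one solution $x_\infty$, and $\sup_s\|x_\infty(s)\|=O(\epsilon)$.*

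*Proof.* Let $A=|F_\theta(0)|$ and $L=F_\theta(0)/F_d(0)$, and consider the box $X_\eta=\{|\theta|\le2\eta,\ |d|\le L\eta\}$. On it, $F=-A(\theta+d/L)+o(\eta)$ as $\eta\to0$. By (17), conditions (C1)–(C4) hold on $X_\eta$ with

$$
a=A+o(1),\qquad L_1,L_2=L+o(1),\qquad c=\bar\rho+o(1),\qquad m=m_\eta=(A+o(1))\eta .
$$

Fix a small $\eta$. For small $\epsilon$, Theorem 1 applies on $X_\eta$, with $d_z=0$. It gives $d_\infty=O(\epsilon)$ and $F(x_\infty)=O(\epsilon)$, and hence $\theta_\infty=O(\epsilon)$.

On the full box $X$, conditions (C1), (C3) and (C4) hold by compactness. For small $\epsilon$, Lemma 1 shows that solutions starting in the corresponding set $S$ stay in $X$ and eventually satisfy $|F|\le m_\eta/2$.

From then on, $d\ge L\eta$ implies $F(\theta,d)-F(0,d)>m_\eta/2$, and so $\theta\le-m_\eta/(2\max_X|F_\theta|)$. The case $d\le-L\eta$ is symmetric. Thus $|d|$ decreases at a definite rate until $|d|\le L\eta$, and this inequality persists. The bound on $|F|$ then forces $|\theta|<2\eta$. The solution stays in $X_\eta$, where Theorem 1 applies. ∎

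**Remark 2.** Theorem 1 contains the theorem of [8]. If $\rho=0$, we may take $c=(2+o(1))\eta/L$ on $X_\eta$, so (5) holds for small $\eta$ whenever $\epsilon<AL/2$. The condition in [8, Lemma 4] is $\epsilon<Ak(1-k/L)$ for a slope $k$, which implies $\epsilon<AL/4$.

If the curvature is also constant, stability needs no bound on the gains. The proof uses an energy function of the classical type in [1], [2]. For $\rho=0$, its local conclusion also follows from the linearization mentioned in [8, Remark 1].

**Proposition 1.** *Let $\rho$ be constant, and let $F=F(\theta,d)$ satisfy $F_\theta<0$ and $F_d<0$ on $X$. Take any gains for which $g(d)=\rho/(1-\rho d)-\kappa(0,d)$ has a zero $d_e\in(-d^*,d^*)$. This includes all gains if $\rho=0$ and $F(0)=0$. Then $(0,d_e)$ is asymptotically stable and attracts every solution that stays in $X$.*

*Proof.* The function $g$ is strictly increasing, so

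$$
V=(1-\rho d)(1-\cos\theta)+\int_{d_e}^d(1-\rho u)\,g(u)\,\mathrm du
$$

is positive definite about $(0,d_e)$. By (6),

$$
V'=(1-\rho d)\,\big(\kappa(\theta,d)-\kappa(0,d)\big)\sin\theta ,
$$

which is negative unless $\theta=0$. On $\theta=0$ we have $\theta'=-g(d)$, so the only invariant subset of $\{V'=0\}$ is the equilibrium. LaSalle's principle [15] completes the proof. ∎

**Remark 3.** The bound (16) is asymptotically attained. Take a circle, $F=-a(\theta+d/L)$ and $\alpha=0$. Then $d_z=0$ and $d_e(1-\rho d_e)=-\rho L\ell$, so $|d_e|/\ell\to L|\rho|$ as $\ell\to0$. On $X_\eta$, the coefficient of $\ell$ in (16) tends to the same value as $\eta\to0$.

### B. Straight Paths in Changing Environments

For a centered score on a straight path, we can drop (C3) and (C4) and allow dependence on time.

**Theorem 2.** *Let $\rho=0$. Let $F(t,s,x)$ be bounded and continuously differentiable, and suppose that for all $t$, $s$ and $x\in X$,*

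$$
F(t,s,0)=0,\qquad F_\theta\le-a,\qquad 1/L_1\le F_d/F_\theta\le1/L_2. \tag{18}
$$

*Let $\ell\le\Lambda L_2$, $|\theta(0)|<\theta^*$ and $D:=|d(0)|+\ell|\theta(0)|<\min\{d^*,L_2\theta^*\}$. Then, for all $t\ge0$,*

$$
|d(t)|\le D,\qquad|\theta(t)|\le\max\{|\theta(0)|,\,D/L_2\}.
$$

*If $\ell<\Lambda L_2$, then also $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$, with $C,\lambda>0$ independent of the solution.*

*Proof.* Integrating the gradient of $F$ along the segment from $0$ to $x(t)$ gives $F=-A(t)(\theta+r(t)d)$, with continuous $A\ge a$ and $1/L_1\le r\le1/L_2$.

Define a new time by $\dot\tau=v\sin\theta/\theta$, read as $v$ at $\theta=0$. In $X$, this rate lies between a positive constant and $\beta$. In the time $\tau$, the pair $(n,w)=(d,\theta)$ solves (10) exactly, with $p=\gamma A/\dot\tau\ge1/\ell$.

Item 2 of Lemma 3 gives $|d|\le D$ while the solution is in $X$. Moreover, $|\theta|$ decreases whenever $|\theta|>D/L_2$. Both bounds follow, and they keep the solution away from the boundary of $X$. Item 3 of Lemma 3 gives the decay. ∎

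### C. Optimality of the Constant

We first show that (10) can be destabilized as soon as $\ell r$ may exceed $\Lambda$.

**Lemma 6.** *If $\ell\bar r>\Lambda$, there are smooth coefficients $p\ge1/\ell$ and $0<r\le\bar r$, with a common period, for which the period map of (10) has one eigenvalue outside the unit circle and one inside it.*

*Proof.* Rescale so that $\ell=1$, and write $\bar r=1/(4\sin^2\psi)$. Then $\psi<\psi_*$, so $\Gamma=\Gamma(\psi)<1$. Build one period from three phases.

First, take $(p,r)=(j^2,\bar r)$ over a length $1/j$. Item 1 of Lemma 3 bounds the solution uniformly in $j$, so $n$ changes by $O(1/j)$. Also $(w+\bar rn)'=-j^2(w+\bar rn)+\bar rw$. As $j\to\infty$, the transition map therefore tends to $(n,w)\mapsto(n,-\bar rn)$.

Second, take $(p,r)=(1,\bar r)$ over the length $U=4\psi\tan\psi$. By (12), the solution $n(\sigma)=y(U-\sigma)/\Gamma$ carries $(1,-\bar r)$ to $(0,-1/\Gamma)$.

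Third, take $(p,r)=(1,0)$ over a length $W$. This brings $n$ to $-(1-e^{-W})/\Gamma$, which is less than $-1$ for large $W$.

The limiting period map has rank one, with eigenvalues $0$ and $-(1-e^{-W})/\Gamma$. Fix a large $j$. Then replace $r=0$ by a small positive value and mollify the periodic coefficients. These changes preserve the bounds and are small in $L^1$, so they move the eigenvalues arbitrarily little. ∎

Next, we realize these coefficients by a score that meets all the other hypotheses.

**Theorem 3.** *Fix $\theta^*$, $a$, $L_2$ and gains $\alpha,\beta,\gamma$ with $\ell>\Lambda L_2$. For every sufficiently small $c>0$, there are constants $d^*$, $L_1$ and $m>\epsilon c$, and a smooth $s$-periodic score on a straight corridor, with the following properties. The score satisfies (C1)–(C4) and (18), the solution $x=0$ is unstable, and there are infinitely many complete solutions. Hence no larger constant can replace $\Lambda$ in Theorem 1 or Theorem 2, for any $\alpha\ge0$.*

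*Proof.* Choose $\hat a>a$ and $\bar r<1/L_2$ so that $\hat\ell=\epsilon/\hat a$ satisfies $\hat\ell\bar r>\Lambda$. Let $p(s)$ and $r(s)$ be given by Lemma 6 for $\hat\ell$ and $\bar r$.

Put $m=a\theta^*/4$ and take $c<\min\{m/\epsilon,\ \min r\}$. Set $b=c/2$ and $d^*=\theta^*/(2b)$. For small $\eta>0$, define

$$
\begin{aligned}
z&=\theta+bd+(r(s)-b)\,\eta^2\tanh(d/\eta^2)\operatorname{sech}(\theta/\eta),\\
F&=-\hat a\,h(s,z),\qquad h(s,z)=z+(\hat\ell p(s)-1)\,\eta\tanh(z/\eta).
\end{aligned}
$$

Uniformly on $\mathbb R\times X$ as $\eta\to0$,

$$
\begin{gathered}
z_\theta=1+O(\eta),\qquad z_s=O(\eta^2),\qquad b\le z_d\le\bar r,\qquad |\theta|(z_d-b)=O(\eta),\\
h_z\ge1,\qquad h_s=O(\eta).
\end{gathered}
$$

Thus $F_\theta\le-a$ for small $\eta$, while $F_d/F_\theta=z_d+O(\eta)$ and $F_s/F_\theta=O(\eta)$. By (3),

$$
F_\perp/F_\theta=z_d\cos\theta+O(\eta),\qquad |F_\parallel/F_\theta|\le b+O(\eta).
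$$

So (C1)–(C3) and (18) hold for small $\eta$, with $L_1=2/(b\cos\theta^*)$. Condition (C4) holds because $F=-\hat a(\theta+bd)+O(\eta)$, and at the states in (C4) the quantity $\theta+bd$ has the required sign and magnitude at least $\theta^*/2$.

At $x=0$, the linear part of $\kappa$ is $-p(s)(\theta+r(s)d)$. The linearized closed loop is therefore the system of Lemma 6, and $0$ is a hyperbolic saddle of the period map. In particular, it is unstable.

By the unstable manifold theorem [15], a curve of initial states gives solutions that tend to $0$ as $s\to-\infty$. These lie in $B$ for very negative $s$, and hence for all $s$ by Lemma 1. They are all complete. The last claim follows because $\ell/L_2+\ell^2c^2$ can be made arbitrarily close to $\Lambda$. ∎

### D. Monotonicity in the Offset Is Not Enough

**Proposition 2.** *There are a periodic curvature and a periodic score satisfying (C1), (C3), (C4) and $F_d<0$ such that, for all sufficiently small $\beta/\gamma$, two solutions stay in $X$ without converging to each other.*

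*Proof.* For small $\eta>0$, take $\rho=-\eta\cos s$, $d^*=2$, $\theta^*=\pi/4$ and

$$
F=\arctan\big(\eta\cos s-q(d)\big)-\theta .
$$

Here $q$ is smooth and odd with positive derivative, $q(d)=\eta^3d$ for $|d|\le3/2$, and $q(2)=2\eta$. Conditions (C1), (C4) and $F_d<0$ are immediate, and (C3) follows from periodicity.

For $|d|\le3/2$, equation (14) reads

$$
\frac{\mathrm dd}{\mathrm ds}=\eta\cos s+\eta^2d\cos^2s+O(\eta^3).
$$

Its period map $\Pi$ is increasing, and $\Pi(\pm1)=\pm(1+\pi\eta^2)+O(\eta^3)$. Fix $\eta$ so that $\Pi(1)>1$ and $\Pi(-1)<-1$.

Start two closed-loop solutions at $s=0$ with $F=0$ and $d=\pm1$. For small $\epsilon$, Lemma 1 keeps them in $X$ with $|\theta-\vartheta|=|F|\le\epsilon c$. Their offsets thus solve (14) up to an error $O(\epsilon)$. Gronwall's inequality gives

$$
d(2\pi(j+1))=\Pi(d(2\pi j))+O(\epsilon),
$$

uniformly in $j$. For small $\epsilon$, induction shows that one solution has $d(2\pi j)\ge1$ and the other has $d(2\pi j)\le-1$ for every $j\ge0$. ∎

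## VI. Discussion & Future Work

Under (C1)–(C4) and (5), a monotonic score selects one path through a curved, non-uniform corridor, and the robot converges to it exponentially from the explicit set $S$. This path differs in general from the zero-score path, because the controller can turn only when the score is nonzero. The gap is at most proportional to $\beta/\gamma$, and circles show that this order is exact.

The results also clarify the role of the gain ratio. In the uniform straight corridor of [8], every choice of gains is locally stable. When the environment may change, every score in the class (18), with $L_1$ unrestricted, gives a stable origin if and only if $\beta/\gamma\le\Lambda aL_2$.

Several questions remain. First, our optimality statement concerns the constant $\Lambda$. We do not claim that the term $\ell^2c^2$ or the inequality $\epsilon c<m$ is optimal, and a known bound on $L_1/L_2$ may permit larger ratios. Second, the analysis assumes continuous feedback, whereas cameras impose sampling and delay. Finally, for paths in three dimensions the coefficients in (10) become matrices, and the planar construction of Lemma 3 no longer applies.

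## References

[1] A. Micaelli and C. Samson, "Trajectory tracking for unicycle-type and two-steering-wheels mobile robots," INRIA research report, 1993.

[2] C. Canudas de Wit, H. Khennouf, C. Samson, and O. J. Sørdalen, "Nonlinear control design for mobile robots," in *Recent Trends in Mobile Robots*. World Scientific, 1993, pp. 121–156.

[3] A. Giusti et al., "A machine learning approach to visual perception of forest trails for mobile robots," *IEEE Robotics and Automation Letters*, vol. 1, no. 2, pp. 661–667, 2016.

[4] A. Reed et al., "Verified path following using neural control Lyapunov functions," in *Conference on Robot Learning*, 2022.

[5] H. A. Poonawala, N. Lauffer, and U. Topcu, "Training classifiers for feedback control with safety in mind," *Automatica*, vol. 128, 2021.

[6] J. Baillieul, "Perceptual control with large feature and actuator networks," arXiv:1903.10259, 2019.

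[7] T. Krajník, F. Majer, L. Halodová, and T. Vintr, "Navigation without localisation: reliable teach and repeat based on the convergence theorem," arXiv:1711.05348, 2017.

[8] B. Clark, V. Hariprasad, and H. A. Poonawala, "Provably correct sensor-driven path-following for unicycles using monotonic score functions," arXiv:2303.12182, 2023.

[9] I. R. Manchester and J.-J. E. Slotine, "Transverse contraction criteria for existence, stability, and robustness of a limit cycle," *Systems & Control Letters*, vol. 63, pp. 32–38, 2014.

[10] A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer, "Convergent dynamics, a tribute to Boris Pavlovich Demidovich," *Systems & Control Letters*, vol. 52, pp. 257–261, 2004.

[11] M. Margaliot and G. Langholz, "Necessary and sufficient conditions for absolute stability: the case of second-order systems," *IEEE Transactions on Circuits and Systems I*, vol. 50, no. 2, pp. 227–234, 2003.

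[12] D. Holcman and M. Margaliot, "Stability analysis of second-order switched homogeneous systems," *SIAM Journal on Control and Optimization*, vol. 41, no. 5, pp. 1609–1625, 2003.

[13] "Stability of linear second-order time-varying differential equations via contractive polygons," *Systems & Control Letters*, vol. 162, art. 105186, 2022.

[14] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, pp. 1747–1767, 1999.

[15] G. Teschl, *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.
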